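# Approximate Histogram Maintenance from Sampled Differences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An integer vector $\mathbf A$ of length $N$ is changed by a stream of increments and decrements, chosen independently of the algorithm's random bits. Gilbert, Guha, Indyk, Kotidis, Muthukrishnan and Strauss showed that a small sketch of the stream yields, with high probability, a $B$-bucket histogram whose $\ell_1$ or $\ell_2$ error is within a factor $1+\epsilon$ of the best possible. Space, update time and reconstruction time are all $\mathrm{poly}(B,\log N,\log\|\mathbf A\|,1/\epsilon)$. We give a short, self-contained proof of this theorem, with one argument for both norms. We sample entries of $\mathbf A$ from every dyadic interval and hash the differences between the samples of an interval and those of its parent. The large differences determine a few piecewise-constant vectors, and an exact dynamic program fits a histogram to them. The proof needs no stable distributions, range-summable random variables, generators against small space, or norm estimation.

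## 1. INTRODUCTION

A *$B$-bucket histogram* is a real vector $\mathbf H$ on $[0,N)$ that is constant on each of at most $B$ intervals, its *buckets*, which partition $[0,N)$. It serves as a short description of a signal $\mathbf A$, at the price of the error $\|\mathbf A-\mathbf H\|_p$, where $p$ is 1 or 2.

In the maintenance problem, $\mathbf A$ starts at zero and two operations are interleaved. An *update* adds an integer of either sign to one entry. A *query* asks for a $B$-bucket histogram of nearly minimum error for the current signal. The memory, and the time for each operation, may depend only polylogarithmically on $N$.

Gilbert et al. [9] solved this problem. Their algorithm compares histograms by estimating their errors, and much of its machinery exists to make those estimates possible. But to compare two histograms it is enough to know the *difference* of their errors. We show that differences can be obtained by uniform sampling.

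### 1.1 Our Results

We give a new proof of the main theorem of [9] (Theorem 23 there, Theorem 11 here).

- For $p\in\{1,2\}$ and a stream independent of the algorithm's random bits, a linear sketch answers any given query, with probability $1-\delta$, by a $B$-bucket histogram of error at most $1+\epsilon$ times the optimum. Space and time per operation are $\mathrm{poly}(B,\log N,\log\|\mathbf A\|,1/\epsilon,\log(1/\delta))$.
- The same bounds hold for updates that add a constant to a whole interval. For $p=2$ and $N$ a power of two, they also hold for $B$-term Haar representations.

The only outside tools are pairwise independent hashing and textbook inequalities. Our polynomials have large degree, and we have not tried to lower it. Space and update time grow as $\log(1/\delta)$. Query time grows as $\log^2(1/\delta)$, where a footnote in [9] quotes a single factor. This makes no difference when $\log(1/\delta)$ is polynomial in the other parameters, which is the range that the theorem of [9] concerns.

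### 1.2 Previous Work

The proof in [9] has three layers. The first estimates norms with stable random variables [12]. These are made summable over ranges by a construction of Naor and Reingold and are derandomized with Nisan's generator [16]. The second layer greedily builds a "robust" histogram with many buckets. The third guesses the optimal error and runs an approximate dynamic program over hybrids of the robust histogram and partial solutions. Meng et al. [14] later developed the range-summation step in detail.

For $\ell_2$ alone there is a shorter route through the large Haar coefficients; see [10, 15] for histograms built from wavelets and [5] for tracking the coefficients under updates. That route rests on Parseval's identity and does not give the $\ell_1$ statement. We know of no earlier proof of the $\ell_1$ statement that avoids range-summable Cauchy variables.

Several of our ingredients are borrowed.

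- The plan of fitting $B$ buckets to a finer intermediate summary is from [9, 10].
- Section 2 is the Count-Sketch [2] combined with the bit tests of [9, 6]. The exact dynamic program is from [1, 13].
- Comparing two costs by uniform sampling goes back to [11]. Sampled medians are combined with heavy hitters in [3], to remove a constant bias from a signal, and in [4], for a two-pass histogram algorithm with additive error.
- Differences of point values across scales appear in interpolating wavelets [7].
- Preserving costs up to an additive constant is familiar from coresets [8], and writing $|a-b|$ as a squared Hilbert distance is classical [17].

Our contribution is the randomly sampled transform of Section 3 and its analysis in Section 4, which together replace the three layers above.

### 1.3 Technical Overview

Imagine holding a few random entries of $\mathbf A$ from every dyadic interval. These would suffice to compare histograms, but there are too many intervals. So we record each sample by its difference from the sample of the parent interval, scaled according to length. The differences are linear in $\mathbf A$. For a histogram, only a few of them are nonzero. For a general signal, all but a few are controlled by the optimal error (Section 3).

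Hashing finds the large differences (Section 2). Summing them down the dyadic tree gives piecewise-constant vectors $\mathbf R_1,\dots,\mathbf R_s$. The average cost of a histogram against these vectors is a *proxy* for its cost against $\mathbf A$: the two agree up to a fixed additive constant and a small relative error. This takes one variance computation and the Cauchy–Schwarz inequality (Section 4). It remains to minimize the proxy (Section 5).

### 1.4 Notation

Fix $p\in\{1,2\}$ and $0<\epsilon\le1$, and put $n=\lfloor\log_2N\rfloor+1$. A quantity is *small* if it is at most $\mathrm{poly}(B,n,1/\epsilon)$. In resource bounds, $\log\|\mathbf A\|$ means $\log(2+\|\mathbf A\|_p)$; for an update we take the larger of its values before and after. The indicator vector of $I$ is $\chi_I$.

Write $\mathrm{cost}(\mathbf H)=\|\mathbf A-\mathbf H\|_p^p$. Let $\mathbf H^*$ be a $B$-bucket histogram of least cost, and let $\mathrm{OPT}=\mathrm{cost}(\mathbf H^*)$. We will use the inequality

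$$|a-b|^p\le 2|a-c|^p+2|b-c|^p. \tag{1}$$

## 2. SKETCHES FOR LARGE COORDINATES

This section proves the two facts about hashing that we need. Let $\mathbf V$ be an integer vector indexed by $d$-bit strings. Let $\mathrm{tail}_k(\mathbf V)$ be its $\ell_2$ norm after $k$ entries of largest magnitude are set to zero.

*Definition 1.* A *table of width $w$*, where $w$ is a power of two, consists of two independent maps $h:\{0,1\}^d\to[0,w)$ and $\sigma:\{0,1\}^d\to\{\pm1\}$. Each is uniform and pairwise independent; random affine maps over $GF(2)$ will do. For a cell $y\in[0,w)$ and a set $U$ of indices, define the *counter*

$$C(y,U)=\sum_{j\in U,\ h(j)=y}\sigma(j)\mathbf V_j .$$

**LEMMA 1.** *Fix an integer $k\ge1$, an index $i$ and a set $U$. With probability at least $1-5k^2/w$,*

$$|C(h(i),U\setminus\{i\})|\le \mathrm{tail}_k(\mathbf V)/(2k).$$

PROOF. The probability that one of the $k$ largest coordinates, other than $i$, falls in cell $h(i)$ is at most $k/w$. The contribution of the remaining coordinates has second moment at most $\mathrm{tail}_k(\mathbf V)^2/w$, because the signs cancel the cross terms. By Chebyshev's inequality, its magnitude exceeds $\mathrm{tail}_k(\mathbf V)/(2k)$ with probability at most $4k^2/w$. □

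**LEMMA 2.** *For each $k\ge 1$ there are linear sketches of $\mathbf V$ that support the following queries. Each uses $\mathrm{poly}(k,d)$ counters and random bits, and $\mathrm{poly}(k,d)$ arithmetic operations per coordinate update or query.*

- Identify. *Return at most $800dk^4$ indices. With probability at least $19/20$, they include every $i$ with $|\mathbf V_i|>\mathrm{tail}_k(\mathbf V)/k$.*
- Estimate. *Given at most $k$ indices, chosen independently of this sketch, return an integer $\hat{\mathbf V}_i$ for each. With probability at least $19/20$, all of them satisfy $|\mathbf V_i-\hat{\mathbf V}_i|\le\mathrm{tail}_k(\mathbf V)/k$.*

PROOF. Write $\tau=\mathrm{tail}_k(\mathbf V)$.

To estimate, take $100k^3\le w<200k^3$. Keep $C(y,\{0,1\}^d)$ for every cell $y$, and return $\hat{\mathbf V}_i=\sigma(i)\,C(h(i),\{0,1\}^d)$. Lemma 1 and a union bound over the given indices prove the claim.

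To identify, take $400dk^4\le w<800dk^4$. Let $U_{e,\beta}$ be the set of strings whose $e$'th bit is $\beta$, and keep all counters $C(y,U_{e,\beta})$. For each cell $y$, list the string whose $e$'th bit is a $\beta$ maximizing $|C(y,U_{e,\beta})|$.

At most $k+k^2\le2k^2$ indices have $|\mathbf V_i|>\tau/k$. Lemma 1 holds for all of them and all $2d$ sets $U_{e,\beta}$, except with probability $2k^2\cdot2d\cdot5k^2/w\le1/20$. In that case, consider such an $i$ and any $e$. Of the two counters for bit $e$ in cell $h(i)$, the one containing $i$ has magnitude greater than $\tau/(2k)$, and the other has magnitude at most $\tau/(2k)$. So $i$ is listed. □

## 3. SAMPLED DIFFERENCES

We now define the vector $\mathbf V$ to be sketched, and show that it is easy to update and has a light tail.

A *node* is an interval $[i2^j,(i+1)2^j)$ contained in $[0,N)$. Under inclusion, the nodes form a binary forest with at most $n$ roots and $n$ possible lengths. The parent of $K$ is $K^+$. A set $Z$ of integers *splits* the node $[a,b)$ if $a<z<b$ for some $z\in Z$.

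*Definition 2.* $T(Z)$ consists of the roots and all nodes whose parent is split by $Z$. Its *leaves* are its members that are not split by $Z$.

Note that $T(Z)\cup T(Z')=T(Z\cup Z')$.

**LEMMA 3.** *For every $Z$:*

1. *$|T(Z)|\le2n(|Z|+1)$.*
2. *$T(Z)$ contains all ancestors of its members, and every node with both endpoints in $Z$.*
3. *The leaves of $T(Z)$ partition $[0,N)$, and no member of $T(Z)$ lies strictly inside a node that $Z$ does not split.*

PROOF. A point splits at most one node of each length, which gives the first claim. Every ancestor of a split node is split, and a non-root has an endpoint at the midpoint of its parent. This gives the second claim. It also shows that the leaves are exactly the maximal unsplit nodes. These partition $[0,N)$, since singletons are never split. Finally, a node strictly containing a member of $T(Z)$ contains that member's parent, and so is split. □

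For a $B$-bucket histogram $\mathbf H$, let $T(\mathbf H)$ be $T(Z)$, where $Z$ is the set of boundaries between its buckets. Then $|T(\mathbf H)|\le2nB$, and $\mathbf H$ is constant on $K^+$ whenever $K\notin T(\mathbf H)$.

*Definition 3.* Draw $u_1,\dots,u_s$ independently and uniformly from $[0,2^n)$. For $1\le t\le s$ and a node $K=[a,a+2^j)$, put

$$x_{t,K}=\mathbf A[a+(u_t\bmod 2^j)],\qquad \lambda_K=2^{\lceil j/p\rceil},\qquad \mathbf V_{t,K}=\lambda_K\,(x_{t,K}-x_{t,K^+}),$$

where $x_{t,K^+}=0$ if $K$ is a root.

For each $K$, the values $x_{1,K},\dots,x_{s,K}$ are independent uniform samples of $\mathbf A$ on $K$. We never need independence between different nodes. The weights are integers with $|K|\le\lambda_K^p\le2|K|$. The differences telescope, in a sum of at most $n$ terms:

$$x_{t,I}=\sum_{K\supseteq I}\mathbf V_{t,K}/\lambda_K. \tag{2}$$

We name the pairs $(t,K)$ by strings of $d=O(\log(sN))$ bits, and set $\mathbf V$ to zero on unused strings.

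**LEMMA 4.** *Adding an integer $c$ to $\mathbf A$ on an interval $[a,b)$ changes at most $6ns$ coordinates of $\mathbf V$. The changes can be computed from $a,b,c$ and the $u_t$ in $\mathrm{poly}(n,s)$ operations.*

PROOF. By linearity, the change is Definition 3 applied to $c\chi_{[a,b)}$. This vector is constant on $K^+$ unless $K\in T(\{a,b\})$, and there are at most $6n$ such nodes. □

Put $\mathrm{err}(K)=\sum_{i\in K}|\mathbf A_i-\mathbf H^*_i|^p$. Call $K$ *flat* if $\mathbf H^*$ is constant on it. Nodes of equal length are disjoint and the samples are uniform, so

$$\sum_K\mathrm{err}(K)\le n\,\mathrm{OPT},\qquad\text{and}\qquad |K|\cdot E\,|x_{t,K}-c|^p=\mathrm{err}(K)\ \text{ if }\mathbf H^*=c\text{ on }K. \tag{3}$$

**LEMMA 5.** *If $k\ge2nBs$, then with probability at least $19/20$,*

$$\mathrm{tail}_k(\mathbf V)^p\le160\,ns\,\mathrm{OPT}.$$

PROOF. Discard the at most $k$ coordinates $(t,K)$ with $K\in T(\mathbf H^*)$. For any other $K$, the histogram $\mathbf H^*$ equals a constant $c$ on $K^+$. By (1) and (3),

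$$E\,|\mathbf V_{t,K}|^p\le4|K|\big(E\,|x_{t,K}-c|^p+E\,|x_{t,K^+}-c|^p\big)=4\,\mathrm{err}(K)+2\,\mathrm{err}(K^+).$$

A node has at most two children, so these expectations sum to at most $8ns\,\mathrm{OPT}$. Now use Markov's inequality and $\|\cdot\|_2\le\|\cdot\|_p$. □

## 4. FINDING A PROXY FOR THE COST

In this section we give the algorithm and prove its central property. Set

$$\eta=\frac{\epsilon}{100},\qquad s=\left\lceil\frac{20n}{\eta^2}\right\rceil,\qquad k=\left\lceil\frac{800Bsn^4}{\eta^2}\right\rceil,\qquad m=2n(1600dk^4+1).$$

The numbers $s$, $d$, $k$ and $m$ are small. We store $u_1,\dots,u_s$ and two independent sketches of $\mathbf V$ from Lemma 2: an Identify sketch with parameter $k$, and an Estimate sketch with parameter $km$. Updates are handled by Lemma 4. A query proceeds as follows.

1. Run Identify. Let $Z$ be the set of endpoints of the nodes that occur in listed pairs $(t,K)$, and put $T=T(Z)$. Then $|T|\le m$.
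2. Run Estimate on the at most $sm\le km$ pairs $(t,K)$ with $K\in T$, obtaining $\hat{\mathbf V}_{t,K}$. For $K\notin T$, regard $\hat{\mathbf V}_{t,K}$ as zero.
3. Put
$$\mathbf R_t=\sum_{K\in T}\frac{\hat{\mathbf V}_{t,K}}{\lambda_K}\chi_K,\qquad F(\mathbf H)=\frac1s\sum_{t=1}^s\|\mathbf R_t-\mathbf H\|_p^p.$$
4. Output a $B$-bucket histogram that minimizes $F$.

For the analysis, given a $B$-bucket histogram $\mathbf H$, let $Q(\mathbf H)$ be the set of leaves of $T\cup T(\mathbf H)\cup T(\mathbf H^*)$. By Lemma 3, it partitions $[0,N)$ into nodes $I$ on which $\mathbf H$, $\mathbf H^*$ and every $\mathbf R_t$ are constant. We write $\mathbf H(I)$, $\mathbf H^*(I)$ and $\mathbf R_t(I)$ for these values.

We first show that the $\mathbf R_t$ reproduce the samples, and then that the samples represent the signal.

**LEMMA 6.** *With probability at least $17/20$, for every $B$-bucket histogram $\mathbf H$ and every $t$,*

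$$\sum_{I\in Q(\mathbf H)}|I|\,|x_{t,I}-\mathbf R_t(I)|^p\le\eta^2\,\mathrm{OPT}.$$

PROOF. Let $\tau=\mathrm{tail}_k(\mathbf V)$. The set $T$ is independent of the Estimate sketch. So with probability at least $17/20$, the bound of Lemma 5 holds and both queries succeed. Assume this.

If $K\in T$, then $|\mathbf V_{t,K}-\hat{\mathbf V}_{t,K}|\le\tau/(km)$. If $K\notin T$, then $(t,K)$ was not listed, by Lemma 3(2), and so $|\mathbf V_{t,K}-\hat{\mathbf V}_{t,K}|=|\mathbf V_{t,K}|\le\tau/k$.

Let $I\in Q(\mathbf H)$. By Lemma 3(3), $\mathbf R_t(I)=\sum_{K\supseteq I}\hat{\mathbf V}_{t,K}/\lambda_K$. Subtract this from (2) and use $\lambda_K\ge|I|^{1/p}$ to get

$$|I|^{1/p}\,|x_{t,I}-\mathbf R_t(I)|\le\sum_{K\supseteq I}|\mathbf V_{t,K}-\hat{\mathbf V}_{t,K}|\le\begin{cases}n\tau/(km)&\text{if }I\in T,\\ n\tau/k&\text{otherwise.}\end{cases}$$

In the first case we used that all ancestors of $I$ lie in $T$. That case occurs at most $m$ times. The second occurs at most $4nB$ times, since then $I\in T(\mathbf H)\cup T(\mathbf H^*)$. Taking $p$'th powers and summing gives at most

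$$m\,\frac{n^2\tau^p}{km}+4nB\,\frac{n^2\tau^p}{k}\le\frac{5Bn^3\tau^p}{k}\le\frac{800Bsn^4}{k}\,\mathrm{OPT}\le\eta^2\,\mathrm{OPT}.\qquad\square$$

To treat both norms at once, we use a map $\phi$ from the reals to a Hilbert space $\mathcal H$ with

$$\|\phi(a)-\phi(b)\|_{\mathcal H}^2=|a-b|^p. \tag{4}$$

For $p=2$, take $\phi(a)=a$. For $p=1$, take $\phi(a)=\chi_{(-\infty,a]}-\chi_{(-\infty,0]}\in L^2(\mathbb R)$. The algorithm never computes $\phi$. For a node $I$, define the true mean and the sample mean

$$M_I=\frac1{|I|}\sum_{i\in I}\phi(\mathbf A_i),\qquad S_I=\frac1s\sum_{t=1}^s\phi(x_{t,I}).$$

**LEMMA 7.** *With probability at least $19/20$,*

$$\sum_{I\ \mathrm{flat}}|I|\,\|M_I-S_I\|_{\mathcal H}^2\le\eta^2\,\mathrm{OPT}.$$

PROOF. Suppose $\mathbf H^*=c$ on $I$. The vector $S_I$ averages $s$ independent vectors with mean $M_I$, and a variance is at most the second moment about $\phi(c)$. By (4) and (3),

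$$|I|\cdot E\,\|M_I-S_I\|_{\mathcal H}^2\le\frac{|I|}{s}\,E\,|x_{1,I}-c|^p=\frac{\mathrm{err}(I)}s.$$

The whole sum therefore has expectation at most $n\,\mathrm{OPT}/s\le\eta^2\,\mathrm{OPT}/20$. Apply Markov's inequality. □

**THEOREM 8.** *With probability at least $4/5$, there is a number $D$ such that every $B$-bucket histogram $\mathbf H$ satisfies*

$$|F(\mathbf H)-D-\mathrm{cost}(\mathbf H)|\le8\eta\,\mathrm{cost}(\mathbf H).$$

PROOF. Assume the conclusions of Lemmas 6 and 7, and put $D=F(\mathbf H^*)-\mathrm{OPT}$. Fix $\mathbf H$. All sums over $I$ below run over $Q(\mathbf H)$, whose members are flat.

Let $Y_I=\frac1s\sum_t\phi(\mathbf R_t(I))$. By convexity and (4),

$$\|S_I-Y_I\|_{\mathcal H}^2\le\frac1s\sum_t|x_{t,I}-\mathbf R_t(I)|^p.$$

The two lemmas and the triangle inequality now give

$$\Big(\sum_I|I|\,\|M_I-Y_I\|_{\mathcal H}^2\Big)^{1/2}\le2\eta\sqrt{\mathrm{OPT}}. \tag{5}$$

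Expanding the squares in (4) shows that, for all reals $a,c,c^*$,

$$|a-c|^p-|a-c^*|^p=\|\phi(c)\|_{\mathcal H}^2-\|\phi(c^*)\|_{\mathcal H}^2-2\langle\phi(a),\phi(c)-\phi(c^*)\rangle .$$

Take $c=\mathbf H_i$ and $c^*=\mathbf H^*_i$, and sum over positions $i$. With $a=\mathbf A_i$, the left side sums to $\mathrm{cost}(\mathbf H)-\mathrm{OPT}$. With $a=\mathbf R_t[i]$, averaged over $t$, it sums to $F(\mathbf H)-F(\mathbf H^*)$. On subtracting, only the inner products remain:

$$F(\mathbf H)-D-\mathrm{cost}(\mathbf H)=2\sum_I|I|\,\big\langle M_I-Y_I,\ \phi(\mathbf H(I))-\phi(\mathbf H^*(I))\big\rangle .$$

By Cauchy–Schwarz, (5) and (4), the magnitude of this is at most

$$4\eta\sqrt{\mathrm{OPT}\cdot\|\mathbf H-\mathbf H^*\|_p^p}.$$

Finally, $\mathrm{OPT}\le\mathrm{cost}(\mathbf H)$, and so (1) gives $\|\mathbf H-\mathbf H^*\|_p^p\le4\,\mathrm{cost}(\mathbf H)$. □

## 5. THE HISTOGRAM CONSTRUCTION

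Theorem 8 already implies that a minimizer of $F$ is nearly optimal with probability $4/5$. Subsection 5.1 computes a minimizer, and Subsection 5.2 reduces the failure probability to $\delta$.

### 5.1 Minimizing the Proxy

**LEMMA 9.** *Step 4 can be carried out exactly with a small number of arithmetic operations. So can the evaluation of $F$ at a given $B$-bucket histogram.*

PROOF. Let $J_1,\dots,J_q$, with $q\le m$, be the leaves of $T$ from left to right. Every $\mathbf R_t$ is constant on every leaf. Hence $F$ can be evaluated on the common refinement of the leaves and the given buckets.

Given any $\mathbf H$, overwrite it on each leaf $J$ by the value $c$, among those it takes on $J$, that minimizes $\sum_t|\mathbf R_t(J)-c|^p$. This does not increase $F$. The new values, read leaf by leaf, form a subsequence of the old values, so the number of buckets does not increase either. Thus some minimizer has buckets that are unions of leaves.

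Let $g(i,j)$ be the least contribution to $F$ of the single bucket $J_{i+1}\cup\dots\cup J_j$. It is attained at the median ($p=1$) or mean ($p=2$) of the values $\mathbf R_t(J)$ in that bucket, weighted by $|J|$. The least cost $f(b,j)$ of covering the first $j$ leaves with at most $b$ buckets satisfies

$$f(b,j)=\min_{0\le i<j}\big\{f(b-1,i)+g(i,j)\big\},$$

with $f(b,0)=0$, and $f(0,j)=\infty$ for $j>0$. Compute $f(B,q)$ and trace back the choices. □

### 5.2 Raising the Success Probability

Keep $r$ independent copies of the structure, with $r$ odd. At a query, copy $j$ produces a proxy $F_j$ and its minimizer $\mathbf H^{(j)}$. We remove the unknown constant $D$ by subtracting the minimum value. Put

$$G(\mathbf H)=\operatorname{median}_j\big(F_j(\mathbf H)-F_j(\mathbf H^{(j)})\big),$$

and output the candidate $\mathbf H^{(j)}$ with the least value of $G$.

**LEMMA 10.** *For $0<\delta\le1/2$ and a suitable $r=O(\log(1/\delta))$, the output has cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$.*

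PROOF. Put $\rho=8\eta\le1/12$. Call a copy *good* if it satisfies the conclusion of Theorem 8. By Hoeffding's inequality, more than half of the copies are good with probability at least $1-\delta$. Assume this.

Let copy $j$ be good, with constant $D_j$. Then $F_j(\mathbf H^{(j)})-D_j$ is the minimum of $F_j-D_j$, so it lies in $[(1-\rho)\mathrm{OPT},(1+\rho)\mathrm{OPT}]$. It follows that $(1-\rho)\,\mathrm{cost}(\mathbf H^{(j)})\le(1+\rho)\mathrm{OPT}$. It also follows that every $B$-bucket histogram $\mathbf H$ satisfies

$$\big|F_j(\mathbf H)-F_j(\mathbf H^{(j)})+\mathrm{OPT}-\mathrm{cost}(\mathbf H)\big|\le2\rho\,\mathrm{cost}(\mathbf H).$$

Since most copies are good, the median obeys the same bound. For the output $\mathbf H$ and any good $j$, we get

$$(1-2\rho)\,\mathrm{cost}(\mathbf H)\le G(\mathbf H)+\mathrm{OPT}\le G(\mathbf H^{(j)})+\mathrm{OPT}\le(1+2\rho)\,\mathrm{cost}(\mathbf H^{(j)}).$$

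Therefore

$$\mathrm{cost}(\mathbf H)\le\frac{(1+2\rho)(1+\rho)}{(1-2\rho)(1-\rho)}\,\mathrm{OPT}\le(1+8\rho)\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\qquad\square$$

### 5.3 Summary

**THEOREM 11.** *Let $p\in\{1,2\}$, $0<\epsilon\le1$ and $0<\delta\le1/2$. Let $\mathbf A$, of length $N$, be built from zero by updates that add an integer of either sign to an entry or to an interval of entries. Assume the updates do not depend on the algorithm's random bits. There is a linear sketch from which, at any given query and with probability at least $1-\delta$, one obtains a $B$-bucket histogram $\mathbf H$ with*

$$\|\mathbf A-\mathbf H\|_p\le(1+\epsilon)\,\|\mathbf A-\mathbf H^*\|_p,$$

*where $\mathbf H^*$ is an optimal $B$-bucket histogram. For some $P=\mathrm{poly}(B,\log N,\log\|\mathbf A\|,1/\epsilon)$, the space and the update time are $O(P\log(1/\delta))$, and the query time is $O(P\log^2(1/\delta))$.*

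PROOF. The error bound is Lemma 10, after taking $p$'th roots. By Lemmas 2, 4 and 9, each copy stores a small number of counters and random bits. It performs a small number of arithmetic operations per update, query or evaluation of $F$. Choosing among the candidates takes $r^2$ evaluations.

It remains to bound the lengths of the numbers. Whatever the history of the stream, a counter is a signed sum of at most $2sN$ integers, each of magnitude at most $2N\|\mathbf A\|_\infty$. The values of $\mathbf R_t$ are sums of at most $n$ signed counters divided by powers of two not exceeding $N$. Each height is a weighted mean or median of these values. Each cost is a weighted sum of a small number of $p$'th powers of differences of such rationals. So all arithmetic is exact, on numbers of $\mathrm{poly}(B,\log N,\log\|\mathbf A\|,1/\epsilon)$ bits. □

*Remark.* The same sketch gives near-best $B$-term Haar representations when $p=2$ and $N$ is a power of two. Such a representation is a histogram with at most $3B+1$ buckets, so we apply Theorem 8 with that number in place of $B$. Here $F(\mathbf H)$ equals $\|\bar{\mathbf R}-\mathbf H\|_2^2$ plus a constant, where $\bar{\mathbf R}=\frac1s\sum_t\mathbf R_t$. It is therefore minimized over $B$-term representations by keeping the $B$ largest Haar coefficients of $\bar{\mathbf R}$. Only basis vectors whose support is a node of $T$ can have nonzero coefficients, so these are found quickly. The proof of Lemma 10 applies unchanged, with $\mathrm{OPT}$ now the least cost of a $B$-term representation.
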